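# A Characterization of In-context Learning by Implicit Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models can learn a task from examples given in a prompt. Xie, Raghunathan, Liang and Ma explained this as Bayesian inference in a mixture of hidden Markov models (HMMs), where the prompt selects one of the concepts seen in pretraining. They left open whether Bayesian inference can extrapolate to other tasks. In this paper, we characterize the task families that exact inference in a finite HMM can learn. Take any learning rule whose hypotheses are start distributions of an $r$-state HMM. We construct an HMM with $O(kr)$ states whose in-context predictions, on examples of length $k$, follow the average output of that rule. Its size does not depend on the rule, the accuracy or the number of tasks, and its documents are independent short paragraphs with no latent concept. As a consequence, for one-token inputs and binary labels, the number of hidden states needed to learn a task family equals its sign-rank up to a constant factor. The general construction needs very long prompts, which we prove is unavoidable. For a natural family of exponentially many reasoning tasks, $\Theta(d)$ states and $O(d^2)$ examples suffice, while predictions that ignore example order require $2^{\Theta(d)}$ states.

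## 1 Introduction

A language model (LM) that is shown a few input-output pairs will often continue the pattern correctly (Brown et al., 2020). Xie et al. (2022) gave an influential account of this *in-context learning*. Each pretraining document is written by an HMM, chosen according to a latent concept. If the examples in a prompt come from one of these concepts, the posterior concentrates on it, although the prompt as a whole is an unlikely document.

This accounts for tasks that the model already knows. Now consider the prompt

> c equals b \n b differs from a \n a is true \n c is

with names and values chosen at random. There are exponentially many such tasks, so a small model cannot hold a concept for each. Xie et al. assume that the prompt concept occurs in pretraining, and list extrapolation as a future direction. In their experiments, in-context learning fails on unseen concepts and after pretraining on a single concept. The Bayesian account has since been associated with *retrieving* a task rather than *learning* one (Wies et al., 2023; Pan et al., 2023; Li et al., 2024).

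In this paper, we determine what the Bayesian predictor of a finite HMM can learn. There is one evident limit. A prompt affects later predictions only through the posterior over the hidden state, so every learnable task must be *representable* by some distribution over hidden states. We prove that this is essentially the only limit. Tasks that are representable with $r$ states can be learned in context with $O(kr)$ states, where $k$ is the example length. Moreover, the learning rule can be prescribed arbitrarily. For instance, one HMM with $O(d^3)$ states and a constant-size vocabulary learns all $2^{\Omega(d^2)}$ halfspaces on $\{0,1\}^d$.

The main difficulty is that the unnormalized posterior evolves linearly, while learning rules are nonlinear. Storing the memory of a learner in the hidden state would cost exponentially many states. We instead use the division in Bayes' rule, which turns a small automaton that can *find an error* in a computation into one that *selects correct computations*. The mismatch between prompts and documents, an error term in the analysis of Xie et al., is what lets this machinery run. We show that without mismatch an HMM with $m$ states handles at most $m$ tasks.

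The general construction needs very long prompts, and we prove that no construction of this generality can avoid them. As a companion, we give a simple HMM that efficiently learns prompts like the one above. Its paragraphs keep track of one fact at a time, yet its posterior keeps track of all of them. Any HMM that learns the same tasks and ignores the order of the examples is exponentially larger.

## 2 In-context learning setting

**Pretraining distribution.** An HMM $p$ has finitely many hidden states, a start distribution, a transition matrix, and an emission distribution for each state. We write $p(u)$ for the probability that a document begins with the string $u$. A finite mixture of HMMs is itself an HMM, whose states are those of all its components.

We say that $p$ has *independent paragraphs* if exactly one state emits a break token ¶, and the expected time between visits to this state is at most $2k+3$. The text before a break is then independent of the text after it, so there is no document-level concept.

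**Prompt distribution.** Fix a finite token set $\mathcal O$, a label set $\mathcal Y\subseteq\mathcal O$, a delimiter $\#\notin\mathcal O$, and $k\ge2$. An example $z=(x,y)\in\mathcal O^k$ consists of an input $x$ of $k-1$ tokens and a last token $y$. Given a distribution $\mu$ on $\mathcal O^k$, the prompt is
$$S_n=z_1\,\#\,z_2\,\#\cdots z_n\,\#,\qquad z_i\sim\mu\text{ independently}.$$
We do not assume that $\mu$ is related to $p$.

**In-context predictor and task.** Like Xie et al., we study the exact predictor
$$f_n(x)=\arg\max_{y\in\mathcal Y}\ p(S_n\,x\,y),$$
and we count ties as errors. We write $p(\cdot\mid S_n)$ for the distribution on $\mathcal O^k$ proportional to $p(S_n\,z)$.

A *task* is a pair $(\mu,g)$, where $g$ assigns a target label to each input in a fixed test set. In a finite family $\mathcal F$ of tasks, different tasks have different $\mu$. We say that $p$ *learns* $\mathcal F$ if, for every task in $\mathcal F$,
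$$\Pr[f_n(x)=g(x)\text{ for all test inputs }x]\to1\quad\text{as }n\to\infty .$$
The criterion of Xie et al. is the case $g(x)=\arg\max_y\mu(y\mid x)$. Let $m(\mathcal F)$ be the least number of states of an HMM that learns $\mathcal F$.

**Representing a task.** For an HMM $R$ with $r$ states and a nonnegative vector $w$, let
$$R_w(z)=\sum_{j=1}^r w_j\Pr[R\text{ emits }z\mid R\text{ starts in state }j].$$
A point $w$ of the probability simplex $\Delta_r$ acts as a soft prompt for $R$. Let $r(\mathcal F)$ be the least number of states of an HMM $R$ such that every task in $\mathcal F$ has a $w\in\Delta_r$ with $R_w(x,g(x))>R_w(x,y)$ for all test inputs $x$ and labels $y\ne g(x)$. This quantity does not involve learning.

### 2.1 Assumptions

The general upper bounds need some randomness in the examples.

**Assumption 1 (Balance).** There are a position $i_0$, a set $\mathcal O_0\subset\mathcal O$ and $\tau>0$ such that the bit $\beta(z)=\mathbf 1[z[i_0]\in\mathcal O_0]$ has mean in $[\tau,1-\tau]$ under every example distribution considered.

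This holds for any finite family whose tasks all give positive probability to the same two distinct inputs. We make no assumption of well-specification or distinguishability.

## 3 Theoretical analysis

### 3.1 High-level approach

Let $\alpha_n$ be the unnormalized posterior over hidden states after the $n$-th delimiter. It satisfies
$$\alpha_n=\alpha_0M_{z_1}\cdots M_{z_n}\tag{1}$$
for nonnegative matrices $M_z$. Suppose that in documents an example is usually followed by more text, and only rarely by a delimiter. Conditioning on a prompt then discards the usual hidden paths and keeps the rare ones. A common factor in the $M_z$ cancels, so we may design the rare paths with no normalization constraint. The test input has not yet been followed by a delimiter, so the usual paths still determine its label.

Thus the rare paths can serve as the memory of a learner, and the usual paths as its hypothesis class (Lemma 1). It remains to make the linear recursion (1) carry out an arbitrary learning rule.

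### 3.2 Heuristic derivation

Cut the prompt into blocks $u_1,\dots,u_i$. Consider a model in which ordinary blocks have weight $V(u)$. One special block, at an unknown position, sets a hidden register to $j$ with weight $W_j(u)$. Summing over that position, the posterior weight of $j$ is
$$\sum_{t\le i}W_j(u_t)\prod_{t'\ne t}V(u_{t'})\ \propto\ \frac1i\sum_{t\le i}\frac{W_j(u_t)}{V(u_t)}\ \longrightarrow\ \mathbb E\left[\frac{W_j}{V}\right].\tag{2}$$

Call a block *valid* if it contains a training sample, and its bits $\beta(z)$ happen to spell out a correct computation of the learning rule on that sample. A small automaton can guess where an error is and confirm it. We can therefore make $V$ very large on every invalid block, so that only valid blocks contribute to (2). A second automaton $W$ reads off the result of the computation.

If every sample has one correct computation, and these are equally likely, then (2) is proportional to the average output of the rule. To make the size of $V$ an absolute constant, we store the rule in a single integer, and check the extraction of its digits by comparing lengths of runs. The proofs are in Appendices A–C.

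### 3.3 Formal results

#### 3.3.1 Every learning rule is implicit Bayesian inference

A *learning rule* is any map $A:(\mathcal O^k)^N\to\Delta_r$. Its average output is $\bar A(\mu)=\mathbb E\,A(z_1,\dots,z_N)$, with $z_i\sim\mu$ independently.

**Theorem 1.** *Let $R$ be an HMM with $r$ states that emits tokens in $\mathcal O$. Let $A$ be a learning rule, let $\epsilon\in(0,1)$, and fix $\beta$ and $\tau$. There is an HMM $p$ with independent paragraphs such that, for every $\mu$ satisfying Assumption 1,*
$$\limsup_{n\to\infty}\ \mathrm{TV}\big(p(\cdot\mid S_n),\,R_{\bar A(\mu)}\big)\le\epsilon\quad\text{almost surely}.$$
*It can be chosen to satisfy either of the following.*

*(a) It has at most $Ckr$ states, where $C$ is an absolute constant.*

*(b) Suppose a Boolean circuit with $G$ gates, counting inputs, computes $A$ to $\lceil\log_2(4r/\epsilon)\rceil$ binary places. Then $p$ has at most $Q=\mathrm{poly}(G,r,k,|\mathcal O|,1/\epsilon,1/\tau)$ states. Apart from those inherited from $R$, its probabilities are ratios of integers at most $Q$.*

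One HMM serves all $\mu$ at once. Part (b) shows that the effect does not rely on high-precision parameters.

Any continuous map $\Phi$ from example distributions to $\Delta_r$ is a uniform limit of maps $\bar A$: apply $\Phi$ to the empirical distribution and let $N$ grow. So the posterior can be made to follow, for example, the solution of regularized logistic regression, with the same number of states at every accuracy.

#### 3.3.2 The number of hidden states

For binary labels, the *sign-rank* of $\mathcal F$ is the least $d$ for which there are vectors $a_g,b_x\in\mathbb R^d$ with $(2g(x)-1)\langle a_g,b_x\rangle>0$ for all tasks and test inputs.

**Theorem 2.** *Every finite family satisfying Assumption 1 has*
$$r(\mathcal F)\le m(\mathcal F)\le Ck\,r(\mathcal F).$$
*If $k=2$ and $\mathcal Y=\{0,1\}$, then*
$$m(\mathcal F)=\Theta\big(\operatorname{sign-rank}(\mathcal F)\big)$$
*with absolute constants. The upper bounds are attained with independent paragraphs.*

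Selecting a concept uses one concept per task, whereas the number of tasks does not appear here. For example, threshold functions on an ordered vocabulary of any size are learned with a constant number of states.

For halfspaces on $\{0,1\}^d$ with uniform inputs, write the input as $d$ tokens. Let $R$ contain, for each $(i,b,y)$, a chain that emits uniform bits except for $b$ at position $i$, and then the label $y$. Up to scale, $R_w(x,1)-R_w(x,0)$ can be any affine function of $x$. Hence $r(\mathcal F)=O(d^2)$ and $m(\mathcal F)=O(d^3)$.

#### 3.3.3 The price of extrapolation

Our construction uses prompts that are unlikely and long. Both features are necessary. Measure mismatch by
$$D_n(\mu)=\mathbb E\log\frac{\mu(z_1)\cdots\mu(z_n)}{p(S_n)}.$$

**Theorem 3.** *If $p$ has $m$ states, then at most $m$ distributions $\mu$ have $D_n(\mu)=o(n)$.*

**Theorem 4.** *For every large $d$ there is a family of $2^d$ tasks with $k=2$ and sign-rank at most $d+1$. It satisfies Assumption 1, and its tasks can be identified from $O(d\log d)$ examples. If an $m$-state HMM solves each of its tasks with probability at least $3/4$ from $n\ge1$ examples, then*
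$$m(m+d)(d+\log n)\ge 2^d/200 .$$

By Theorem 2, this family is learned with $O(d)$ states. By Theorem 4, any HMM of polynomial size needs a number of examples doubly exponential in $d$.

## 4 Efficient in-context learning without concepts

For structured tasks, short prompts and moderate probabilities can suffice.

**Assignment tasks.** The following family is modeled on the LEGO task of Zhang et al. (2022). Choose a tree on $\{0,\dots,d\}$ rooted at $0$, with parent map $\pi$. Choose bits $\sigma_1,\dots,\sigma_d$, and set $\sigma_0=0$. An example is the three tokens
$$\big(\pi(v),\ v,\ \sigma_{\pi(v)}\oplus\sigma_v\big),\qquad v\text{ uniform in }[d].$$
The test inputs are $(0,v)$ for $v\in[d]$, with targets $\sigma_v$. An answer may require combining $d$ different examples.

**Pretraining distribution.** At each delimiter the hidden state is one *fact* $(u,\sigma)$, meaning that variable $u$ has value $\sigma$. Every paragraph starts from the fact $(0,0)$, and the opening delimiter of the document is omitted. The HMM then does one of the following, with all random tokens uniform.

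- *Assert*, with probability $1/2$: write $0,u,\sigma$ and then ¶.
- *Derive*, with probability $1/(4d+4)$: write $u$, a random $v\in[d]$, a random bit $y$, and $\#$. The fact becomes $(v,\sigma\oplus y)$.
- *Digress*, with probability $|[d]\setminus\{u\}|/(4d)$: write a random $u'\in\{0,\dots,d\}$, a random $v\in[d]\setminus\{u\}$, a random bit, and $\#$. The fact is unchanged.
- Otherwise, write ¶.

Call an HMM *order-invariant* if permuting the examples never changes $f_n$. Every mixture of concepts that generate examples i.i.d. is order-invariant.

**Theorem 5.** *Let $d\ge2$.*

*(a) The HMM above has $O(d)$ states, and its nonzero probabilities are at least $1/(4d+4)$. Take any assignment task and $n\ge2d^2$. With probability at least $1-de^{-n/(8d)}$, the HMM gives the correct label probability at least $1-1/(4d)$ on every test input.*

*(b) Every HMM that learns the assignment tasks has at least $d$ states.*

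*(c) The smallest order-invariant HMM that learns them has $2^{\Theta(d)}$ states.*

**Gradient descent.** Linear learning rules can be run at their original speed. Let $k=2$ and $\mathcal Y=\{\pm1\}$, and fix features $\phi(x)\in\mathbb R^d$ and a step size $\eta$. Online gradient descent on the squared loss sets $a_0=0$ and
$$a_i=a_{i-1}+\eta\,\big(y_i-\langle a_{i-1},\phi(x_i)\rangle\big)\,\phi(x_i).$$

**Proposition 1.** *There is an HMM with $O(d^2)$ states and independent paragraphs such that $p(S_n,x,1)-p(S_n,x,-1)$ has the sign of $\langle a_n,\phi(x)\rangle$ for every prompt and input.*

Unlike in Theorem 5, the gap between the two label probabilities may shrink with $n$.

## 5 Discussion and related work

**Retrieval and learning.** Wies et al. (2023) give finite-sample guarantees for selecting a pretraining concept. Zhang et al. (2023) analyze in-context learning as Bayesian model averaging, and Han et al. (2023) relate the HMM predictor to kernel regression. Hahn and Goyal (2023) and Lin and Lee (2024) reach large task families through compositional or continuous priors that cover them. Our pretraining distributions have no task variable.

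**Evidence about the Bayesian account.** LMs learn unfamiliar tasks (Li et al., 2024), depend on example order (Lu et al., 2022), and violate properties of exchangeable models (Falck et al., 2024). Transformers can also behave like gradient descent (Akyürek et al., 2023; von Oswald et al., 2023). Our results show that exact inference in a small HMM can do all of these things. These behaviors alone therefore cannot refute the account when the pretraining distribution is unknown.

**Prompt tuning.** Wei et al. (2021) analyze optimized soft prompts under an HMM model. Petrov et al. (2024) program recurrent networks with designed prompts. Theorem 2 says that for HMMs, random examples eventually do as well as an optimized start distribution, at a cost of a factor $O(k)$ in size.

**Automata and lower bounds.** Several ingredients come from earlier work.

- Recognizing invalid computations by guessing an error is due to Meyer and Stockmeyer (1972).
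- Comparing counters through path weights appears in Freivalds (1981), Condon and Lipton (1989) and Almagor et al. (2011).
- Conditioning on rare events is known as postselection (Aaronson, 2005).
- Proposition 1 adapts the reduction of real-weighted automata to probabilistic ones (Turakainen, 1969).
- Theorem 3 uses the $\log m$ information bottleneck, as do Sharan et al. (2018).
- Theorem 4 uses sign-pattern counting in the manner of Ben-David et al. (2002), and Theorem 5(c) rests on Forster (2002).

**Limitations.** These are results about what exact Bayesian inference can do. They do not show that trained LMs use these mechanisms, and approximate fit need not preserve behavior on unlikely prompts (Reizinger et al., 2024). Our HMMs have some zero transition probabilities, although for any fixed $n$ a small perturbation makes them positive and barely changes the predictions. We do not know whether halfspaces can be learned under arbitrary input distributions with polynomially many states and examples.

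## 6 Conclusion

Given enough examples, implicit Bayesian inference can learn any task family that a slightly smaller HMM can represent, using any learning rule. It needs neither latent concepts nor long-range coherence. Beyond one task per state it does need distribution mismatch, and small models may have to be sensitive to example order.

## References

- S. Aaronson. Quantum computing, postselection, and probabilistic polynomial-time. *Proc. R. Soc. A*, 2005.
- E. Akyürek, D. Schuurmans, J. Andreas, T. Ma, D. Zhou. What learning algorithm is in-context learning? *ICLR*, 2023.
- S. Almagor, U. Boker, O. Kupferman. What's decidable about weighted automata? *ATVA*, 2011.
- S. Ben-David, N. Eiron, H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.
- T. Brown et al. Language models are few-shot learners. *NeurIPS*, 2020.
- A. Condon, R. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.
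- F. Falck, Z. Wang, C. Holmes. Is in-context learning in large language models Bayesian? *ICML*, 2024.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- R. Freivalds. Probabilistic two-way machines. *MFCS*, 1981.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- M. Hahn, N. Goyal. A theory of emergent in-context learning as implicit structure induction. arXiv:2303.07971, 2023.
- C. Han, Z. Wang, H. Zhao, H. Ji. Understanding emergent in-context learning from a kernel regression perspective. arXiv:2305.12766, 2023.
- J. Li, Y. Hou, M. Sachan, R. Cotterell. What do language models learn in context? arXiv:2406.04216, 2024.
- Z. Lin, K. Lee. Dual operating modes of in-context learning. *ICML*, 2024.
- Y. Lu, M. Bartolo, A. Moore, S. Riedel, P. Stenetorp. Fantastically ordered prompts and where to find them. *ACL*, 2022.
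- A. Meyer, L. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. *SWAT*, 1972.
- J. Pan, T. Gao, H. Chen, D. Chen. What in-context learning "learns" in-context. *Findings of ACL*, 2023.
- A. Petrov et al. Universal in-context approximation by prompting fully recurrent models. *NeurIPS*, 2024.
- P. Reizinger et al. Understanding LLMs requires more than statistical generalization. *ICML*, 2024.
- V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. *STOC*, 2018.
- P. Turakainen. Generalized automata and stochastic languages. *Proc. AMS*, 1969.
- J. von Oswald et al. Transformers learn in-context by gradient descent. *ICML*, 2023.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- C. Wei, S. M. Xie, T. Ma. Why do pretrained language models help in downstream tasks? *NeurIPS*, 2021.
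- N. Wies, Y. Levine, A. Shashua. The learnability of in-context learning. *NeurIPS*, 2023.
- S. M. Xie, A. Raghunathan, P. Liang, T. Ma. An explanation of in-context learning as implicit Bayesian inference. *ICLR*, 2022.
- Yi Zhang et al. Unveiling Transformers with LEGO. arXiv:2206.04301, 2022.
- Yufeng Zhang, F. Zhang, Z. Yang, Z. Wang. What and how does in-context learning learn? arXiv:2305.19420, 2023.

## A Framework details

An *automaton* has a finite state set $\mathcal V$, a nonzero initial vector $\alpha_0\ge0$, and $E$ directed edges, possibly parallel. Each edge has a weight of product form,
$$\omega(z)=\prod_{i=1}^k\omega_i(z[i]),\qquad\omega_i\ge0 .$$
Edges whose weight is identically zero are deleted. Let $M_z(v,v')$ be the total weight of the edges from $v$ to $v'$. Put $M_z(v)=\sum_{v'}M_z(v,v')$, and define $\alpha_n$ by (1). Let $c_k=\frac12(1-1/k)^{k-1}>1/6$.

**Lemma 1.** *Take an automaton and an $r$-state HMM $R$ that emits tokens in $\mathcal O$. For each $v\in\mathcal V$, take a sub-probability vector $\rho_v$ on the states of $R$. Let $\kappa>0$ satisfy $\kappa\sum_zM_z(v)\le1/4$ for all $v$. There is an HMM $p$ with $|\mathcal V|+kE+r+1$ states and independent paragraphs such that, for all prompts and all $z\in\mathcal O^k$,*
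$$p(S_n\,z)=\frac{\kappa^n}{\|\alpha_0\|_1}\sum_v\alpha_n(v)\big[c_kR_{\rho_v}(z)+\kappa M_z(v)\big].\tag{3}$$

*Proof.* Each $v\in\mathcal V$ becomes a state that emits $\#$. Each edge becomes a chain of $k$ states that leads to its target. The $i$-th state of the chain emits from the distribution proportional to $\omega_i$. Add the states of $R$ and a break state that emits ¶. The remaining transitions are as follows.

- From $v$, enter the chain of each outgoing edge with probability $\kappa\sum_z\omega(z)$. Enter state $j$ of $R$ with probability $\rho_v(j)/2$. Otherwise go to the break state.
- Inside $R$, go to the break state with probability $1/k$. Otherwise follow the transitions of $R$.
- From the break state, go to a state drawn from $\alpha_0/\|\alpha_0\|_1$.

The document starts one transition after a state drawn from $\alpha_0/\|\alpha_0\|_1$.

A path that enters $R$ or the break state emits ¶ before its next $\#$. Hence every path that emits $S_n$ uses only chains and states of $\mathcal V$. The probability of crossing a given chain while emitting $z$ is $\kappa\omega(z)$. So the probability of emitting $S_n$ and ending in $v$ is $\kappa^n\alpha_n(v)/\|\alpha_0\|_1$. The next $k$ tokens equal $z$ either through $R$, with probability $c_kR_{\rho_v}(z)$, or through a chain, with probability $\kappa M_z(v)$. This gives (3).

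In expectation, a paragraph contains at most two delimiters, one chain, $k$ tokens from $R$, and one break. Its mean length is therefore at most $2k+3$. ∎

## B Convergence of the posterior

Suppose the stream of examples is cut into nonempty finite blocks that are i.i.d. A *block machine* is an automaton with one initial state, of weight one, and some edges marked as *exits*. We require that a path of positive weight, started at the beginning of a block, takes an exit when it reads the last example of the block, and no earlier.

The *value* of the machine on a block is the total weight of the paths that read it. Its *partial value* on a proper prefix is defined in the same way. To add several machines, create a new initial state with copies of the edges leaving their initial states. This at most doubles the number of edges.

A *checker* is a block machine with value $V(u)>0$ on every block. A *writer* is a block machine whose exits have colors in $[r]$. We write $W_j(u)$ for the part of its value that has color $j$.

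**Lemma 2.** *Suppose that for some $\Gamma$ we have $W_j\le\Gamma V$ on all blocks, and the partial value of the writer is always at most $\Gamma$ times that of the checker. There is an automaton with disjoint state sets $\mathcal V_1,\dots,\mathcal V_r$ such that $\alpha_n\neq0$ always and, whenever $\nu=\mathbb E[W/V]\ne0$,*
$$\frac{\alpha_n(\mathcal V_j)}{\alpha_n(\mathcal V)}\to\frac{\nu_j}{\|\nu\|_1}\quad\text{almost surely}.$$
*Its size, in states and edges, is at most $r+2$ times that of the checker plus that of the writer. It does not depend on the distribution of the blocks.*

*Proof.* Take the writer and copies $0,\dots,r$ of the checker. Let $\mathcal V_j$ be the states of copy $j$. Redirect the exits as follows.

- For $j\ge1$, the exits of copy $j$ and the writer's exits of color $j$ lead to the initial state of copy $j$.
- Each exit of copy $0$ is duplicated. One duplicate leads to the initial state of copy $0$, and the other to that of the writer.

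Start with weight one on the initial states of copy $0$ and of the writer.

At a block boundary, all weight lies on initial states. Copy $j$ has some weight $g_j$, and the writer has weight $g_0$. A block $u$ updates these by
$$g_0\leftarrow V(u)g_0,\qquad g_j\leftarrow V(u)g_j+W_j(u)g_0\quad(j\ge1).$$
Thus $g_0>0$, and after $i$ blocks $g_j/g_0=\sum_{t\le i}W_j(u_t)/V(u_t)$. By the strong law of large numbers, $g_j/(ig_0)\to\nu_j$.

Inside the next block, let $V'>0$ be the partial value of the checker. Copy $j$ has total weight $g_jV'$, and the writer has total weight at most $\Gamma g_0V'$. The combined share of copy $0$ and the writer therefore tends to zero, and the claim follows. ∎

## C Proof of Theorem 1

We may assume that $1/\epsilon$ is an integer whenever we choose $\kappa$ below, by decreasing $\epsilon$ in that choice. We will construct a checker and a writer that satisfy the hypotheses of Lemma 2 and, for every balanced $\mu$,
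$$\|\nu/\zeta-\bar A(\mu)\|_1\le\epsilon/2\quad\text{for some }\zeta=\zeta(\mu)>0.\tag{4}$$

We first show that this suffices. Since $\bar A(\mu)\in\Delta_r$, (4) implies $\big\|\nu/\|\nu\|_1-\bar A(\mu)\big\|_1\le\epsilon$. Apply Lemma 1 to the automaton of Lemma 2. Let $\rho_v$ be the point mass at $j$ for $v\in\mathcal V_j$, and at $1$ for all other $v$. Choose $\kappa$ so that $\max_v\kappa\sum_zM_z(v)=\epsilon/12$.

Put $w_n=\sum_v\alpha_n(v)\rho_v/\alpha_n(\mathcal V)$. By (3), $p(\cdot\mid S_n)$ is proportional to $c_kR_{w_n}$ plus a nonnegative function of total mass at most $\epsilon/12$. Hence $\mathrm{TV}(p(\cdot\mid S_n),R_{w_n})\le\epsilon/2$. By Lemma 2, $w_n\to\nu/\|\nu\|_1$. The theorem follows because $\mathrm{TV}(R_w,R_{w'})\le\|w-w'\|_1/2$.

### C.1 Rules computed by circuits

We begin with part (b), which is simpler. Gates have fan-in at most two, and the circuit reads binary codes of the tokens. Let $h=\lceil\log_2(4r/\epsilon)\rceil$, and let $\tilde A$ be the output of the circuit, so that $\|\tilde A-A\|_1\le\epsilon/4$. Blocks have fixed length $\ell$, the least integer with
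$$\ell\ge N+2G\quad\text{and}\quad 2r\,2^{-\ell}\le\tau^{2G}\epsilon/4 .$$

**Valid blocks.** The first $N$ examples are the sample. The bits $\beta$ of the next $2G$ examples give a pair of bits for each gate. The block is *valid* if the two bits in every pair differ, and the second equals the value of the gate on the sample.

Validity is a conjunction of $O(G)$ clauses, since each gate can be checked against its own inputs. Each clause has at most three literals, and each literal depends on one token. For each sample, exactly one setting of the $2G$ bits is valid. Its probability is $\zeta=(q(1-q))^G\ge\tau^{2G}$, where $q=\mathbb E_\mu\beta$. This does not depend on the sample.

**Checker.** Take one path of $\ell$ edges of weight one. For each clause, add a path of $\ell$ edges. Its $i$-th edge has weight $2$ if all literals of the clause that concern the $i$-th example are false, and weight $0$ otherwise. These weights have product form. The last edge of each path is an exit. Then
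$$V(u)=1+2^\ell\cdot(\text{number of violated clauses}).$$

**Writer.** For each $j\in[r]$ and $0\le i\le h$, take a path of $\ell$ edges with an exit of color $j$. One of its edges reads the bit that claims to be digit $i$ of $\tilde A_j$, and has weight $2^{-i}$ times that bit. The other edges have weight one. Then $W_j\le2$ always, and $W=\tilde A(\text{sample})$ on valid blocks. Lemma 2 applies with $\Gamma=2r(h+1)$.

**Conclusion.** Valid blocks contribute exactly $\zeta\,\mathbb E\tilde A$ to $\nu$. Invalid blocks contribute a vector of norm at most $2r2^{-\ell}\le\zeta\epsilon/4$. This proves (4).

The number of edges is polynomial. For each edge, $2^h|\mathcal O|^{3-k}\sum_z\omega(z)$ is an integer at most $2^{h+1}|\mathcal O|^3$. All chain emissions are uniform on subsets of $\mathcal O$. So the probabilities introduced in Lemma 1 are ratios of polynomially bounded integers. This proves (b).

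### C.2 Arbitrary rules

For part (a), we need a checker of size $O(1)$ and a writer of size $O(r)$.

**Cells and blocks.** Group the examples into *cells* of four. The bits $\beta$ of the first three examples determine a *letter*, through a fixed map from $\{0,1\}^3$ onto $\{\mathsf a,\mathsf b,\mathsf c,\mathsf s,\mathsf f\}$. The fourth example is the *datum* of the cell. It has law $\mu$ and is independent of the letter. Every letter has probability at least $\tau^3$. A block ends at each cell with letter $\mathsf f$, so the blocks are i.i.d.

Identify $\mathcal O$ with $\{0,\dots,|\mathcal O|-1\}$. Let $K=|\mathcal O|^k$ and $\mathrm{code}(z)=\sum_iz[i]\,|\mathcal O|^{i-1}$.

We describe machines that read whole cells. Each edge carries a letter and a weight $\lambda\,\xi^{\mathrm{code}(\text{datum})}$ with $\lambda,\xi>0$, which has product form. The exits are the edges with letter $\mathsf f$. To make such a machine read examples, replace each state by a binary tree of depth three that records the bits $\beta$. The tree edges have weights $\mathbf 1[\beta=0]$ and $\mathbf 1[\beta=1]$. This multiplies the size by a constant, and partial values do not change within a cell.

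**Storing the rule.** Let $\gamma=1+\epsilon/8$, and choose an integer $D\ge2$ with $r\gamma^{1-D}\le\epsilon/8$. Round each coordinate of $A$ up to a number $\gamma^{e+1-D}$ with $e\in\{0,\dots,D-1\}$. The result $\tilde A$ satisfies $\|\tilde A-A\|_1\le\epsilon/4$.

Give the sample $(z_1,\dots,z_N)$ the index $I=\sum_i\mathrm{code}(z_i)K^{N-i}$. Let $e_{rI+j-1}$ be the exponent $e$ used for coordinate $j$ on this sample. Define
$$H=rK^N,\qquad T=\sum_{l<H}e_lD^l,\qquad\Lambda=NK^N+\sum_{l\le H}\lfloor T/D^l\rfloor .$$

**Valid blocks.** A block is *well formed* if its letters read
$$\mathsf a^{*}\ \ \mathsf s\,\mathsf a^{v_1}\cdots\mathsf s\,\mathsf a^{v_{N'}}\ \ \square\,\mathsf a^{t_0}\cdots\square\,\mathsf a^{t_{H'}}\ \ \mathsf f$$
for some $N'\ge1$ and $H'\ge0$, where exactly one $\square$ is $\mathsf c$ and the others are $\mathsf b$. Runs may be empty. This is a fixed regular language. Let $z_i$ be the datum of the $i$-th $\mathsf s$ cell. A well-formed block is *valid* if the following hold.

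1. The letters $\mathsf s,\mathsf b,\mathsf a$ occur exactly $N,H,\Lambda$ times, respectively.
2. $v_1=\mathrm{code}(z_1)$, and $v_i=Kv_{i-1}+\mathrm{code}(z_i)$ for $i\ge2$.
3. The number of $\mathsf b$'s before the $\mathsf c$ is $rv_{N'}$.
4. $t_0=T$, and $0\le t_l-Dt_{l+1}\le D-1$ for all $l<H'$.

Condition 2 forces $v_N=I$. Condition 4 forces $t_l=\lfloor T/D^l\rfloor$, and hence $t_l-Dt_{l+1}=e_l$. Condition 3 puts the $\mathsf c$ just before the run $t_{rI}$. Condition 1 then fixes the length of the first run, which is nonnegative by the choice of $\Lambda$.

Thus each sample has exactly one valid letter sequence, and all these sequences have the same letter counts. Consequently
$$\Pr[\text{valid, with sample }z_1,\dots,z_N]=\zeta_0\prod_i\mu(z_i),\qquad\zeta_0\ge\tau^{3(N+H+\Lambda+2)},\tag{5}$$
where $\zeta_0$ depends on $\mu$ but not on the sample.

**Checker.** We give the edges integer *scores*, and the score of a path is their sum. We arrange that a block is invalid exactly when some path reads it, exits, and has score at least $1$. Scores not mentioned are zero. A *separator* is one of $\mathsf s,\mathsf b,\mathsf c$. An *idle* state loops on every letter except $\mathsf f$. The checker is the sum of the following machines.

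- *Form.* A deterministic automaton exits with score $1$ exactly on blocks that are not well formed. The other machines then need to be analyzed only on well-formed blocks.
- *Condition 1.* A single state scores $1$ for each occurrence of the given letter, and subtracts the required count on exit.
- *Pairs in condition 4.* From an idle state, a path may move to state 1 on $\mathsf b$ or $\mathsf c$. There each $\mathsf a$ scores $1$. The next $\mathsf b$ or $\mathsf c$ leads to state 2, where each $\mathsf a$ scores $-D$. The next separator leads to a final idle state. Only state 2 and the final state have exits. The scores of the exiting paths are exactly the numbers $t_l-Dt_{l+1}$. Use one copy that subtracts $D-1$ on exit, and one copy with the scores negated.
- *Pairs in condition 2.* Use the same four states, entering states 1 and 2 on $\mathsf s$. Score $-K$ for each $\mathsf a$ in state 1, $-\mathrm{code}(\text{datum})$ on entering state 2, and $1$ for each $\mathsf a$ in state 2. The scores are $v_i-Kv_{i-1}-\mathrm{code}(z_i)$.
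- *Initial values.* Deterministic machines locate the run after the first $\mathsf s$ and the run after the first $\square$. They score $v_1-\mathrm{code}(z_1)$ and $t_0-T$.
- *Condition 3.* A path guesses the last $\mathsf s$, and dies if another $\mathsf s$ appears. It scores $-r$ for each $\mathsf a$ in the following run, and then $1$ for each $\mathsf b$ until the $\mathsf c$.

For each machine that tests an equation, also include a copy with all scores negated. The total size is an absolute constant, because $N,H,\Lambda,K,D,T$ and $r$ occur only in scores.

For $B>1$, give each edge the weight $B^{\text{score}}$, and multiply the exit weights by $B^{-1/2}$. Finally, add a one-state machine with weight $\gamma$ on $\mathsf a$ and weight one on the other letters. Writing $|u|_{\mathsf a}$ for the number of $\mathsf a$ cells in $u$,
$$V(u)=\gamma^{|u|_{\mathsf a}}+\sum_{\text{paths}}B^{\text{score}-1/2}.$$
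As $B\to\infty$, this tends to $\gamma^\Lambda$ on each valid block and to infinity on each invalid block.

**Writer.** For each $j\in[r]$ there are four states, $\mathrm{wait}_j$, $\mathrm{up}_j$, $\mathrm{down}_j$ and $\mathrm{done}_j$. The initial state is $\mathrm{wait}_1$, and edges to $\mathrm{wait}_{r+1}$ are omitted. Weights not mentioned are one.

- $\mathrm{wait}_1$ loops on $\mathsf s,\mathsf a,\mathsf b$. On $\mathsf c$ it moves to both $\mathrm{up}_1$ and $\mathrm{wait}_2$.
- For $j\ge2$, $\mathrm{wait}_j$ loops on $\mathsf a$. On $\mathsf b$ it moves to both $\mathrm{up}_j$ and $\mathrm{wait}_{j+1}$.
- $\mathrm{up}_j$ loops on $\mathsf a$ with weight $\gamma$, and moves to $\mathrm{down}_j$ on $\mathsf b$.
- $\mathrm{down}_j$ loops on $\mathsf a$ with weight $\gamma^{-D}$, and moves to $\mathrm{done}_j$ on $\mathsf b$.
- $\mathrm{done}_j$ loops on $\mathsf a,\mathsf b$. Both $\mathrm{down}_j$ and $\mathrm{done}_j$ have exits of color $j$.

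On any prefix $u$, at most $r$ paths are alive, each of weight at most $\gamma^{|u|_{\mathsf a}}$. At most one path exits with each color. Hence $W_j\le V$, and Lemma 2 applies with $\Gamma=r$. On a valid block, with $l=rI+j-1$,
$$W_j=\gamma^{\,t_l-Dt_{l+1}}=\gamma^{e_l}=\gamma^{D-1}\tilde A_j(z_1,\dots,z_N).$$

**Conclusion.** The ratio $W_j/V$ lies in $[0,1]$. On each block it tends to $\gamma^{-\Lambda}W_j\mathbf 1[\text{valid}]$ as $B\to\infty$. There are finitely many blocks with at most $\ell$ cells, and longer blocks have probability at most $(1-\tau^3)^\ell$. So the expectations converge uniformly over balanced $\mu$. By (5),
$$\nu\to\zeta\,\mathbb E\tilde A,\qquad\zeta=\zeta_0\gamma^{D-1-\Lambda},$$
and $\zeta$ is bounded below uniformly in $\mu$. One large $B$ therefore gives (4) for all balanced $\mu$.

The automaton of Lemma 2 has size $O(r)$, so the HMM of Lemma 1 has $O(kr)$ states. This proves (a). ∎

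## D Proof of Theorem 2

**Lower bound.** Suppose $p$ learns $\mathcal F$. For each task, choose a prompt $S$ on which all test inputs are answered correctly. Then $p(S)>0$. Let $w$ be the law of the next hidden state given $S$. Since $p_w(x,y)=p(S\,x\,y)/p(S)$, the HMM $p$ represents $\mathcal F$. Thus $r(\mathcal F)\le m(\mathcal F)$.

**Upper bound.** Let $R$ represent $\mathcal F$ with $r(\mathcal F)$ states. Rename every token it emits outside $\mathcal O$ as one fresh token, and add that token to $\mathcal O$. Fix a vector $w$ for each task, and let $\delta>0$ be the smallest of the finitely many gaps $R_w(x,g(x))-R_w(x,y)$.

Let $A$ output the vector $w$ of the task whose $\mu$ is closest to the empirical distribution. For large $N$, it chooses the wrong task with probability at most $\delta/8$. Then $\mathrm{TV}(R_{\bar A(\mu)},R_w)\le\delta/8$.

Apply Theorem 1(a) with $\epsilon=\delta/8$. Almost surely, $\mathrm{TV}(p(\cdot\mid S_n),R_w)<\delta/2$ for all large $n$. For these $n$, we have $f_n=g$ on all test inputs.

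**Sign-rank.** Let $d$ be the sign-rank. The difference $R_w(x,1)-R_w(x,0)$ is linear in $w$, so $d\le r(\mathcal F)$ for every $k$.

Conversely, let $k=2$ and take vectors $a_g,b_x\in\mathbb R^d$ as in the definition. For $i\in[d]$, $s\in\{\pm1\}$ and $y\in\{0,1\}$, create a state that emits $x$ with probability $(s\,b_x[i])_+/Z_{i,s}$. Here $Z_{i,s}$ is the normalizer, and the state is omitted if $Z_{i,s}=0$. It moves to an absorbing state that emits $y$.

For the task $g$, give this state start weight proportional to $Z_{i,s}\big((2y-1)s\,a_g[i]\big)_+$. Then $R_w(x,1)-R_w(x,0)$ is a positive multiple of
$$\sum_{i,s}(s\,b_x[i])_+\,s\,a_g[i]=\langle a_g,b_x\rangle .$$
Hence $r(\mathcal F)\le4d+2$. ∎

## E The price of extrapolation

### E.1 Proof of Theorem 3

For a string $u$ of $j$ examples with their delimiters, let
$$q(u)=\frac1m\sum_h\Pr[u\mid\text{start in state }h].$$
Then $\sum_uq(u)\le1$, and the probability of $u$ given any past is at most $m\,q(u)$. If $j$ divides $n$, it follows that
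$$D_n(\mu)\ge\frac nj\Big(\mathrm{KL}(\mu^{\otimes j}\,\|\,q)-\log m\Big).$$

Take $m+1$ distinct distributions. The average of $\mathrm{KL}(\mu^{\otimes j}\|q)$ over them is at least the mutual information between a uniformly chosen one and $j$ examples drawn from it. This information tends to $\log(m+1)$ as $j\to\infty$. For a large fixed $j$, the average of $D_n$ therefore grows linearly along the multiples of $j$. So the $m+1$ distributions cannot all have $D_n=o(n)$. ∎

### E.2 Proof of Theorem 4

We use the following bound (Warren, 1968; Goldberg and Jerrum, 1995). A list of $L$ real polynomials of degree at most $t$ in $P\le L$ variables has at most $(8etL/P)^P$ sign vectors in $\{-,0,+\}^L$.

Let $L=2^d$, and let $T:\{0,1\}^d\to\{0,1\}$ be uniformly random. The test inputs are $1,\dots,d$ and $*$. For $\sigma\in\{0,1\}^d$, the examples are $(i,\sigma_i)$ with $i$ uniform in $[d]$. The targets are $\sigma_i$ at $i$ and $T(\sigma)$ at $*$.

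There are $d+1$ test inputs, so the sign-rank is at most $d+1$. Assumption 1 holds with $\tau=1/d$. A task is identified once every $i$ has appeared, which takes $O(d\log d)$ examples.

Fix $(m,n)$ violating the claimed inequality, and fix the inputs $i_1,\dots,i_n$. Each $\sigma$ determines a prompt $S^\sigma$. The prediction at $*$ is the sign of $p(S^\sigma,*,1)-p(S^\sigma,*,0)$. This is a polynomial of degree at most $10n$ in
$$P=m(m+d+5)\le4m(m+d)\le L$$
parameters of the HMM. For large $d$, the number of sign vectors is at most
$$(220\,nL)^P\le e^{8m(m+d)(d+\log n)}\le e^{L/25}.$$
By Hoeffding's inequality, a fixed sign vector agrees with $T$ on at least $2L/3$ entries with probability at most $e^{-L/18}$. So some $m$-state HMM achieves this agreement with probability at most $e^{L/25-L/18}$.

Now suppose an HMM solves every task with probability at least $3/4$. Its expected agreement over random $i_1,\dots,i_n$ is at least $3L/4$. Its agreement is thus at least $2L/3$ with probability at least $1/4$. By Markov's inequality, the probability over $T$ that such an HMM exists is at most $4e^{L/25-L/18}$.

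At most $Le^{L/200}$ pairs $(m,n)$ violate the inequality, and $1/25+1/200<1/18$. For large $d$, a union bound gives one $T$ that excludes all of them. ∎

## F Efficient constructions

### F.1 Proof of Theorem 5

**Part (a).** For each fact, use one delimiter state, three states to assert and three states to digress. To derive, pass from a state $(u,\sigma)$ that emits $u$, to a state $(v,\sigma)$ that emits $v$, to a state $(v,\sigma,y)$ that emits $y$. This uses $O(d)$ states in total, and the bound on the probabilities is immediate.

Each line that can be written by deriving, or by digressing, is written in that way with probability $\lambda=1/(8d(d+1))$. An assertion is followed by ¶, so it cannot occur inside $S_n$.

Let $\lambda^n\alpha_n(v,\sigma)$ be the probability of emitting $S_n$ and ending in the fact $(v,\sigma)$. Then $\alpha_0$ is the indicator of $(0,0)$. The example $(u,v,y)$ performs the update
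$$\alpha(v,\sigma)\leftarrow\alpha(u,\sigma\oplus y),\qquad\sigma\in\{0,1\},$$
and leaves all other entries unchanged.

By induction, $\alpha_n(v,1-\sigma_v)=0$. Also, $\alpha_n(v,\sigma_v)$ is $0$ or $1$, is at most the corresponding entry for the parent of $v$, and is nondecreasing in $n$. It equals $1$ once the examples on the path from the root to $v$ have appeared in order.

That path has at most $d$ edges, and each new example is the next one needed with probability $1/d$. For $n\ge2d^2$, a Chernoff bound gives
$$\Pr[\alpha_n(v,\sigma_v)=0]\le\Pr[\mathrm{Bin}(n,1/d)<d]\le e^{-n/(8d)} .$$
Take a union bound over $v$. Finally,
$$\lambda^{-n}p(S_n,0,v,y)=\tfrac12\alpha_n(v,y)+\lambda\Big(1+\sum_{u\ne v}\sum_\sigma\alpha_n(u,\sigma)\Big).$$
The second term is at most $\lambda(d+1)=1/(8d)$. So when $\alpha_n(v,\sigma_v)=1$, the wrong label has probability at most $1/(4d)$.

**Part (b).** The targets realize all $2^d$ labelings of the $d$ test inputs, so the sign-rank is $d$. The lower bounds in Appendix D do not use Assumption 1, and give $m\ge d$.

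**Part (c).** For the upper bound, mix $2^d$ concepts, one for each assignment $\sigma$. Each generates independent examples $(u,v,\sigma_u\oplus\sigma_v)$ with $u$ and $v$ uniform, and needs $O(d)$ states. Once all $d$ examples of a task have appeared, only the true assignment has positive likelihood.

For the lower bound, we use the theorem of Forster (2002): a real matrix with sign pattern $(-1)^{\langle a,b\rangle}$, for $a,b\in\{0,1\}^q$, has rank at least $2^{q/2}$.

Let $q=\lfloor(d-2)/6\rfloor$. Use variables $(i,s)$ for $i\in[q+1]$ and $(i,s,t)$ for $i\in[q]$, where $s$ and $t$ are bits. For $a,b\in\{0,1\}^q$, define a task as follows.

- For $i\le q$, the variable $(i,s)$ has parent $(i,s,a_i)$ and the same value as its parent.
- The variable $(i,s,t)$ has parent $(i+1,s\oplus tb_i)$ and the same value as its parent.
- The variable $(q+1,s)$ has parent $0$ and value $s$. Unused variables have parent $0$ and value $0$.

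The value of the variable $(1,0)$ is $\langle a,b\rangle\bmod2$. Let $x$ be its test input.

Suppose an order-invariant HMM with $m$ states learns these $4^q$ tasks. Generate their prompts from one common sequence of uniformly random variables. For large $n$, a union bound gives a sequence on which all $4^q$ predictions at $x$ are correct.

Move the examples of the first kind to the front, which does not change the predictions. The prompt is now $S_aS'_b$, where $S_a$ depends only on $a$ and $S'_b$ only on $b$. Summing over the hidden state $h$ that follows $S_a$,
$$p(S_aS'_b\,x\,0)-p(S_aS'_b\,x\,1)=\sum_h\Pr[S_a,h]\,\Big(\Pr[S'_b\,x\,0\mid h]-\Pr[S'_b\,x\,1\mid h]\Big).$$
As a matrix in $(a,b)$, this has rank at most $m$ and sign pattern $(-1)^{\langle a,b\rangle}$. Hence $m\ge2^{q/2}$. ∎

### F.2 Proof of Proposition 1

The row vector $(a_i,1)$ evolves by $(a_i,1)=(a_{i-1},1)J_{z_i}$ for real matrices $J_z$ of order $d+1$. Let $J_z^+$ and $J_z^-$ be their entrywise positive and negative parts, and set
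$$M_z=\begin{pmatrix}J_z^+&J_z^-\\J_z^-&J_z^+\end{pmatrix}.$$
Write $\alpha_n=(\alpha_n^+,\alpha_n^-)$, with $\alpha_0^+=(0,1)$ and $\alpha_0^-=0$. By induction, $\alpha_n^+-\alpha_n^-=(a_n,1)$. Each entry of $M_{(x,y)}$ is a sum of two product-form weights, one for each label. So this is an automaton with $O(d^2)$ edges.

For a state $v=(i,\pm)$, let $\psi_v(x)=\pm\phi_i(x)$, with $\phi_{d+1}=0$. Choose $R$ and $\rho_v$ so that
$$c_2R_{\rho_v}(x,y)=\kappa\big[M_{(x,-y)}(v)+(y\,\psi_v(x))_+\big].$$
This needs one input state for each pair $(v,y)$ and two label states. For small $\kappa$, each $\rho_v$ has mass at most one, and Lemma 1 applies.

The bracket in (3) now equals $\kappa\big[M_{(x,1)}(v)+M_{(x,-1)}(v)+(y\psi_v(x))_+\big]$. Therefore $p(S_n,x,1)-p(S_n,x,-1)$ is a positive multiple of $\sum_v\alpha_n(v)\psi_v(x)=\langle a_n,\phi(x)\rangle$. ∎
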